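# How Many Auxiliary MDPs Does Sharpe Ratio Optimization Need? Sharp Bounds for Random Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady-state Sharpe ratio of a Markov decision process (MDP) can be maximized by solving a sequence of standard MDPs. Ma, Liu and Xia (2025) give two such algorithms, SRPI and SRPI+, and report almost linear growth of this sequence on random instances. We analyze this growth for $n$ states, $m\in[n,n^2]$ actions, independent uniform rewards, and any transition kernel that is diffuse and mixes uniformly. When the uniformly random policy has an asymptotically uniform stationary distribution, the last outer iteration of either algorithm solves $(1+o(1))\,m\sqrt n\log_2 n/(2\sqrt\pi)$ MDPs with high probability. For $m=n$, the growth is therefore at least of order $n^{3/2}\log n$. We then determine how far the count can be reduced. Every always-correct algorithm that learns only the means and variances returned by its solves needs $(\pi/\sqrt8-o(1))m$ of them with high probability. An exact algorithm that uses its best policy to enlarge the dominated intervals attains this constant.

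## 1. Introduction

The Sharpe ratio (Sharpe 1966) divides an expected excess reward by its standard deviation. In an MDP, neither the quotient nor the variance is additive over time, so dynamic programming does not apply directly.

Sobel (1985) studies this ratio through parametric linear programming, and Filar et al. (1989) treat variance penalties through nonlinear programs. Brázdil et al. (2017) give complexity upper bounds and approximation algorithms for related variance criteria. Xia (2016) replaces the mean inside the variance by a *pseudo mean*, which produces a standard auxiliary MDP. Xia and Ma (2023) observe that each auxiliary solution dominates all policies whose means lie in a certain interval. They obtain a global mean-variance algorithm by covering the reward range with such intervals.

Ma, Liu and Xia (2025) combine this covering with Dinkelbach's method in the algorithms SRPI and SRPI+. Xia (2026) develops a related approach for the Omega ratio. The proved bound for SRPI is $(|\mathcal D|+1)(2|\mathcal D|+1)$ auxiliary MDPs, where $\mathcal D$ is the set of deterministic policies. Experiments on random MDPs with equally many states and actions give far smaller counts, which the authors describe as almost linear. We know of no average-case analysis of these algorithms, and of no average-case lower bound for their competitors.

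This paper makes two contributions. Both concern independent uniform rewards, $n\le m\le n^2$, and the diffuse, mixing kernels of Assumption 2.

- First, we find the asymptotic cost of the last outer iteration of SRPI and SRPI+. It is $m\sqrt{n_e}\log_2 n/(2\sqrt\pi)$ solves, where $n_e=\Theta(n)$ is an effective number of states. With the same dominated intervals, every other choice of pseudo means still needs a fraction $\ln 2-o(1)$ of this number (Theorem 1).
- Second, we find the optimal cost among algorithms that see only the moments returned by their solves. It is $(\pi/\sqrt8+o(1))m$, which equals $(\pi/4+o(1))$ times the optimal Sharpe ratio (Theorems 2 and 3). The last iteration of SRPI alone exceeds this by a factor of order $\sqrt n\log n$.

Several tools come from earlier work. Conditioning on an optimal basis is the method of Dyer et al. (1986). Sign symmetry is classical in the analysis of the simplex method (Adler et al. 1987), and our bound on near ties is an isolation argument in the style of Beier and Vöcking (2006). The test in our algorithm is a curvature-based covering test as in Breiman and Cutler (1993). Integral formulas for certificate size appear in Lipschitz optimization (Hansen et al. 1991, Bachoc et al. 2021).

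Section 2 sets up the model, and Section 3 proves the results. Section 4 compares them with the published experiment, and Section 5 concludes.

## 2. Problem formulations

### 2.1. Markov decision processes

Consider an average-reward MDP with $n$ states, $m$ actions per state, rewards $r(s,a)$ and transition rows $p_{s,a}=p(\cdot\mid s,a)$. A stationary deterministic policy $d\in\mathcal D$ has transition matrix $P^d$ and stationary distribution $\nu^d$. For a function $c$ of state-action pairs, write $c^d(s)=c(s,d(s))$. Define

$$\eta^d=\nu^dr^d,\qquad \zeta^d=\nu^d(r^d-\eta^d)^2,\qquad \psi^d=\frac{\eta^d}{\sqrt{\zeta^d}},\qquad \theta^d=\frac1{1+(\psi^d)^2}.$$

We seek $\psi^*=\max_d\psi^d$, or equivalently $\theta^*=\min_d\theta^d$.

**Assumption 1.** The rewards are independent and uniform on $[0,1]$, and $n\le m\le n^2$.

**Assumption 2.** The kernel is fixed independently of the rewards. For a constant $B>1$, all its entries lie in $(0,B/n]$, and any two rows have total variation distance at most $1-1/B$.

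Let $\bar\nu$ be the stationary distribution under uniformly random actions, and put $n_e=1/\sum_s\bar\nu(s)^2$. Every stationary distribution is bounded by $B/n$, so $n/B\le n_e\le n$.

**Remark 1.** Suppose that each row is obtained by normalizing independent uniform variables. By Hoeffding's inequality, with probability tending to one, Assumption 2 holds with $B=3$ and $n_e=(1+o(1))n$.

The discounted setting of Ma et al. is also covered. With discount factor $\alpha$ and initial distribution $\mu$, its occupation measures are the stationary distributions of the kernel $\alpha p+(1-\alpha)\mu$. Assumption 2 is then imposed on that kernel.

### 2.2. Sharpe ratio optimization with auxiliary MDPs

To *solve at the center* $z$ is to minimize the average of the cost $c_z=(r-z)^2$. The optimal value is

$$F(z)=\min_dF^d(z),\qquad F^d(z)=\zeta^d+(\eta^d-z)^2.$$

The differences $F^d-F^{d'}$ are affine. Hence each policy is optimal on an interval of centers, and the mean $\eta(z)$ of an optimal policy is nondecreasing in $z$, however ties are broken.

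Put $q^d=\zeta^d+(\eta^d)^2$. The ratio $F^d(z)/z^2$ attains its minimum $\theta^d$ at $z=q^d/\eta^d\in(0,1]$. Therefore

$$\theta^*=\min_{0<z\le1}F(z)/z^2. \tag{1}$$

For $\theta<1$, completing the square gives

$$\frac{F^d(z)-\theta z^2}{1-\theta}=(z-w^d)^2+\frac{q^d(\theta^d-\theta)}{(1-\theta)^2},\qquad w^d=\frac{\eta^d}{1-\theta}. \tag{2}$$

The auxiliary MDP $\mathcal M(\kappa,y)$ of Ma et al. has reward $r^2-\kappa(r-y)^2$. For $\kappa>1$, it is a solve at $z=y/(1-1/\kappa)$.

SRPI and SRPI+ share the same last outer iteration, which we call the *final sweep*. It uses $\kappa=1/\theta^*$ and starts from the reward range $[\underline r,\overline r]$. It repeatedly takes the midpoint $y$ of a remaining interval, solves $\mathcal M(\kappa,y)$ to obtain $d$, and removes all points within distance $|y-\eta^d|$ of $y$. In terms of centers, the removed radius is

$$\rho(z)=\left|\frac{\eta(z)}{1-\theta^*}-z\right|.$$

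An interval between two adjacent solved centers, or between a solved center and the adjacent end of the range, is called a *segment*.

**Definition 1 (Black-box algorithm).** A black-box algorithm knows $\underline r$ and $\overline r$. It adaptively requests optimal policies for rewards of the form $\lambda_1r+\lambda_2r^2$. Each solve returns a name for an optimal policy, together with its mean and variance. The algorithm must output the name of a Sharpe-optimal policy on every finite ergodic MDP with rewards in $(0,1]$ and positive variances.

Such an algorithm may be tuned to $n$, $m$ and the reward distribution, but its correctness may not depend on them. SRPI and SRPI+ use the MDP in this way.

## 3. The number of auxiliary MDPs

Two scales govern the results.

1. The difference $\eta(z)-z$ is an average of $n$ errors of size $1/m$ with random signs. The radius $\rho$ is therefore typically of order $1/(m\sqrt n)$, and its near-zeros produce a logarithm.
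2. The value $F(z)$ is close to $1/(2m^2)$. Comparing it with the best known ratio excludes a much larger radius, about $\sqrt{1-z^2}/(\sqrt2m)$.

Limits are taken as $n\to\infty$, and constants may depend on $B$. The notation $\tilde O$ hides powers of $\ln n$. We write *w.h.p.* for probability $1-o(1)$. We write *w.o.p.* when the failure probability is $O(n^{-C})$ for every $C$, uniformly in any fixed center.

We use the Hoeffding and Chernoff bounds and the Berry–Esseen inequality. The last states that a sum of independent centered variables $X_i$ with total variance $\sigma^2$ is within Kolmogorov distance $\sum_i\mathbb E|X_i|^3/\sigma^3$ of $N(0,\sigma^2)$. We also use the following elementary bound. If $v$ has density at most one and $K$ is an interval of length $\epsilon$, then

$$\mathbb P(v^2\in K,\ |v|\ge x)\le2\min\{\sqrt\epsilon,\epsilon/x\}. \tag{3}$$

### 3.1. Auxiliary MDPs with random rewards

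For a cost $c$ and a policy $d$, let $V$ solve the Poisson equation $V=c^d-\nu^dc^d+P^dV$. Define the *thresholds*

$$\tau(s,a)=c^d(s)+(p_{s,d(s)}-p_{s,a})V.$$

They depend linearly on $c^d$ and on no other costs. Averaging against $\nu^{d'}$ gives the standard difference formula

$$\nu^{d'}c^{d'}-\nu^dc^d=\sum_s\nu^{d'}(s)\,(c-\tau)(s,d'(s)). \tag{4}$$

Thus $d$ is optimal if and only if $c\ge\tau$. For a vector $v$, put

$$[v]=\max_{s,a}p_{s,a}v-\min_{s,a}p_{s,a}v.$$

**Lemma 1 (Perturbation bounds).** *Under Assumption 2, the following hold, also after actions are deleted.*

*(a) We have $|\tau(s,a)-c^d(s)|\le B[c^d]$. If $d$ is optimal and $\underline c(s)=\min_ac(s,a)$, then both $|\tau(s,a)-c^d(s)|$ and $c^d(s)-\underline c(s)$ are at most $B[\underline c]$.*

*(b) Let $d,d'$ be optimal for $c,c'$. If $|c-c'|\le\Delta$ on the pairs used by $d$ or $d'$, their thresholds differ by at most $2B\Delta$.*

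*(c) Any two stationary policies, possibly randomized, satisfy $\|\nu'-\nu\|_\infty\le2B^2\|\nu(P'-P)\|_\infty$. This is $O(k/n^2)$ if they differ in $k$ states.*

*Proof.* Let $\operatorname{sp}(v)=\max v-\min v$. Assumption 2 gives $[v]\le(1-1/B)\operatorname{sp}(v)$.

(a) The Poisson equation gives $\operatorname{sp}(V-c^d)\le[V]$. Hence $[V]\le[c^d]+(1-1/B)[V]$, so $[V]\le B[c^d]$. For optimal $d$, the Bellman equation gives $\operatorname{sp}(V-\underline c)\le[V]$, and so $[V]\le B[\underline c]$. The last claim follows by applying $c\ge\tau$ to a cheapest action.

(b) Put $W=V-V'$. By the two Bellman equations, $W(s)+\nu^dc^d-\nu^{d'}c'^{\,d'}$ lies between $\min p_{s,a}W-\Delta$ and $\max p_{s,a}W+\Delta$, where the extrema are over all pairs. Thus $\operatorname{sp}(W)\le2\Delta+[W]$, which gives $[W]\le2(B-1)\Delta$. The thresholds differ by at most $\Delta+[W]$.

(c) The vector $x=\nu'-\nu$ sums to zero and satisfies $x=\nu(P'-P)+xP'$. Apply $\|xP'\|_1\le(1-1/B)\|x\|_1$ and $\|xP'\|_\infty\le(B/n)\|x\|_1$. ∎

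From now on Assumptions 1 and 2 are in force. Put $\ell=(\ln n)^2/m$ and $J=[0,1+m^{-2}]$. Call $z$ *inner* if $z\in[\ell,1-\ell]$. Define

$$g_z(s)=\min\{\ell^2,\min_ac_z(s,a)\},\qquad \Gamma(z)=\bar\nu g_z.$$

For inner $z$ and $t<\ell$, we have $\mathbb P(\sqrt{g_z(s)}>t)=(1-2t)^m$. Hence $\Gamma(z)$ has the same law at all inner centers, with mean and standard deviation

$$\bar g=\frac{1+o(1)}{2m^2},\qquad \omega=\Theta(m^{-2}n^{-1/2}).$$

At the other centers in $J$, it is stochastically larger.

**Lemma 2 (Nearest rewards).** *Fix $z\in J$. Let $d$ be the almost surely unique optimal policy, and put $u_s=r^d(s)-z$. W.o.p., for all $s$ and $a$,*

$$|u_s|\le0.6\ell,\qquad u_s^2=g_z(s)+\tilde O(\omega),\qquad \tau(s,a)=u_s^2+\tilde O(\omega),$$

$$\|\nu^d-\bar\nu\|_\infty=\tilde O(n^{-3/2}),\qquad F(z)=\Gamma(z)+\tilde O(\omega n^{-1/2}).$$

*Proof.* W.o.p. every state has a reward within $\ell/2$ of $z$. Hoeffding's inequality, applied to each row, gives $[g_z]=\tilde O(\omega)$. Lemma 1(a) now proves the first line.

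Let $d_0$ choose the reward nearest to $z$ in each state. It can differ from $d$ only at states having two costs within $\tilde O(\omega)$ of each other. By (3), each state has this property with probability $\tilde O(m^2\omega)$, independently of the others. Thus $d$ and $d_0$ differ in $\tilde O(\sqrt n)$ states.

The actions $d_0(s)$ are independent and uniform. Hoeffding's inequality and Lemma 1(c) give $\|\nu^{d_0}-\bar\nu\|_\infty=\tilde O(n^{-3/2})$. A second use of Lemma 1(c) gives the same bound for $d$.

The policy $d_0$ is independent of $g_z$. Conditioning on it, Hoeffding's inequality gives $(\nu^{d_0}-\bar\nu)g_z=\tilde O(m^{-2}n^{-1})$. Finally, (4) and Lemma 1(a), applied to $d_0$, give

$$0\le\nu^{d_0}g_z-F(z)\le\tilde O(\sqrt n)\cdot\frac Bn\cdot B[g_z].\qquad∎$$

Define the centered mean, the slack and a density scale by

$$f(z)=\eta(z)-(1-\bar g)z,\qquad \Sigma(z)=F(z)-\theta^*z^2,\qquad \lambda=m\sqrt{n_e/\pi}.$$

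**Corollary 1 (Uniform estimates).** *W.o.p. the following hold. Every state has a reward within $\ell$ of every $z\in J$. On $J$ we have $F\ge\bar g-\tilde O(\omega)$, and at inner centers $F=\bar g+\tilde O(\omega)$. Moreover,*

$$\theta^*=\bar g+\tilde O(\omega),\qquad \psi^*=(\sqrt2+o(1))m,$$

*and on $J$,*

$$\rho(z)=|f(z)|+\tilde O(\omega)=O(\ell),\qquad \Sigma(z)\ge\bar g(1-z^2)-\tilde O(\omega). \tag{5}$$

*Proof.* Apply Lemma 2 and Hoeffding's inequality on a polynomially fine grid, and use that $F$ is 3-Lipschitz on $J$. Equation (1) then determines $\theta^*$, with $z=1-\ell$ giving the upper bound. The estimates in (5) follow, since $|\eta(z)-z|\le\sqrt{F(z)}\le\ell$. ∎

Fix $\gamma\in(0,1/10)$ and put $h=n^\gamma/(mn)$. Let $\mathcal U_z$ be the $\sigma$-field generated by all distances $|r(s,a)-z|$ and by the values of the rewards at distance at least $\ell$ from $z$. It determines the optimal policy at $z$. For inner $z$, the signs of the remaining differences $r(s,a)-z$ are conditionally independent and fair.

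**Lemma 3 (Random signs).** *For inner $z$, there is a w.o.p. event $\mathcal G_z$, determined by the truncated distances $\min\{\ell,|r(s,a)-z|\}$, on which:*

*(a) $\mathbb P(|f(z)|\le t\mid\mathcal U_z)=(2+o(1))\lambda t$, uniformly for $h\le t\le1/(m\sqrt{n\ln n})$;*

*(b) $\mathbb P(|f(z)|\le t\mid\mathcal U_z)=O(\lambda t)$ for $t\ge n^{-1/10}/(mn)$.*

*Furthermore, let $I$ be a deterministic interval of inner centers with length $1-o(1)$. Let $\Lambda(t)$ be the measure of $\{z\in I:|f(z)|\le t\}$. Uniformly over the range in (a),*

$$\mathbb E\,|\Lambda(t)-2\lambda t|=o(\lambda t). \tag{6}$$

*Proof.* Include in $\mathcal G_z$ the bounds $g_z\le\ell^2/4$ and $[g_z]=\tilde O(\omega)$. They force $d$ to use only rewards within $\ell$ of $z$, so the truncated distances determine $d$. Include also the conclusions of Lemma 2 and the w.o.p. properties found below.

Given $\mathcal U_z$, the variable $f(z)-\bar gz$ is a sum of fair signs with weights $x_s=\nu^d(s)|u_s|$. Lemma 2 and Hoeffding's inequality give

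$$\sigma^2=\sum_sx_s^2=\frac{1+o(1)}{2m^2n_e},\qquad \sum_sx_s^3=O(m^{-3}n^{-2}).$$

The Berry–Esseen error is therefore $O(n^{-1/2})$. This proves (a), since $\bar gz=o(\sigma)$ and $1/(\sqrt{2\pi}\sigma)\sim\lambda$.

For (b), put $k=\lceil\frac1{10}\log_2n\rceil$ and $\varrho=2(1+1/k)^2$. At least $n/(2B)$ states have $\bar\nu(s)\ge1/(2n)$. For each $0\le j\le k$, each such state satisfies

$$mn\,\bar\nu(s)\sqrt{g_z(s)}\in[\varrho^{-j},(1+1/k)\varrho^{-j}]$$

with probability $\Omega(n^{-1/10}/k)$. W.o.p. we can therefore select one state for every $j$.

By Lemma 2, the selected weights equal $\bar\nu(s)\sqrt{g_z(s)}$ up to a factor $1+\tilde O(n^{-3/10})$. Each is thus at least twice the next. Their $2^{k+1}$ signed sums are $\Omega(2^{-k}/(mn))$ apart and have size $O(1/(mn))$.

For $f(z)$ to fall in a given interval of length $2^{-k}/(mn)$, the sum over the other states must fall in a fixed interval of length $O(1/(mn))$. By Berry–Esseen this has probability $O(n^{-1/2})$. The selected signs then succeed with probability $O(2^{-k})$. Covering $[-t,t]$ by such intervals proves (b).

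For (6), let $E_z=\mathcal G_z\cap\{|f(z)|\le t\}$. If $|z-z'|>2\ell$, then $E_{z'}\in\mathcal U_z$, so $\mathbb P(E_z\cap E_{z'})\le(4+o(1))(\lambda t)^2$. Closer pairs contribute $O(\ell\lambda t)=o((\lambda t)^2)$ to the second moment of $\int_I1_{E_z}\,dz$. This integral thus has mean $(2+o(1))\lambda t$ and variance $o((\lambda t)^2)$. The set of centers where $\mathcal G_z$ fails has negligible expected measure. ∎

The next two lemmas use a different conditioning. By (4), optimality of $d$ constrains each unused reward separately. Hence, **given the optimal policy $d$ and its rewards, the unused rewards are independent, and $r(s,a)$ is uniform subject to $(r(s,a)-z)^2\ge\tau(s,a)$.**

**Lemma 4 (Slow variation).** *W.o.p., for all inner $z,z'$,*

$$|f(z)-f(z')|\le\varepsilon|z-z'|+O(h),\qquad \varepsilon=\tilde O(n^{-\gamma/2}).$$

*Proof.* Fix inner centers $z$ and $z+h$. Condition on the optimal policy $d$ at $z$ and on its offsets $u$. Let $\beta(s,a)$ be the thresholds of $d$ for the cost $r-z$. Call $s$ *regular* if $|u_s|\ge u_0:=n^{-2/9}/m$.

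By Lemma 2, the fair signs, Hoeffding's inequality and Lemma 1(a), w.o.p. the conditioning satisfies

$$\beta(s,a)=u_s+\tilde O(m^{-1}n^{-1/2}),\qquad \sum_s\bar\nu(s)\,(-u_s)_+=\frac{1+\tilde O(n^{-1/4})}{4m}. \tag{7}$$

W.o.p. it also satisfies the bounds on $|u_s|$, $\tau$ and $\nu^d$ in Lemma 2, and only $O(n^{7/9})$ states are irregular. Fix such a conditioning.

For an unused pair with offset $v=r(s,a)-z$, the improvement over $d$ at center $z+h$ is

$$Y_{s,a}=\big(\tau(s,a)-v^2+2h(v-\beta(s,a))\big)_+.$$

The variables $Y_s=\max_aY_{s,a}$ are conditionally independent.

For a regular state, put $\epsilon_1=\tilde O(n^{-1/18})$. Then $\sqrt\tau=|u_s|(1+O(\epsilon_1))$ and $\beta=u_s(1+O(\epsilon_1))$. Write $v=\pm(\sqrt\tau+t)$ with $t\ge0$. We have $Y_{s,a}=0$ for $t>3h$, and otherwise

$$Y_{s,a}=2|u_s|\big(h(\pm1-\operatorname{sgn}u_s)-t+O(\epsilon_1h)\big)_+.$$

The density of $v$ is $1+O(\ell)$ on this range. Integrate over $t$ and sum over the $m-1$ unused actions. Replacing the sum by the maximum changes the expectation by a factor $1-O(mh)$. Thus

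$$\mathbb EY_s=4mh^2\big((-u_s)_++O(\epsilon_1|u_s|)\big).$$

For an irregular state, $Y_{s,a}>0$ forces $|v|=O(u_0)$ and $0\le v^2-\tau=O(hu_0)$. By (3) this has probability $O(\sqrt{hu_0})$, and then $Y_{s,a}=O(hu_0)$. The irregular states therefore contribute

$$O\big(n^{-2/9}m(hu_0)^{3/2}\big)=O(n^{-1/18}h^2)$$

to $\sum_s\bar\nu(s)\mathbb EY_s$. By (7), the whole sum equals $(1+O(\epsilon_1))h^2$.

Every term $\bar\nu(s)Y_s$ is $\tilde O(n^{-\gamma}h^2)$. Chernoff's bound now gives, w.o.p.,

$$\sum_s\bar\nu(s)Y_s=(1+O(\varepsilon))h^2,\qquad \sum_sY_s=\tilde O(nh^2),\qquad \#\{s:Y_s>0\}\le\sqrt n.$$

Let $d'$ be optimal at $z+h$. Let $d''$ be obtained from $d$ by taking the best improvement in every state with $Y_s>0$. By (4),

$$\sum_s\nu^{d''}(s)Y_s\le F^d(z+h)-F^{d'}(z+h)\le\sum_s\nu^{d'}(s)Y_s.$$

Both distributions are within $\tilde O(n^{-3/2})$ of $\bar\nu$, by Lemmas 1(c) and 2. The middle term is therefore $(1+O(\varepsilon))h^2$. The same argument from $z+h$, with step $-h$, gives this estimate for $F^{d'}(z)-F^d(z)$. These two differences sum to $2h(\eta^{d'}-\eta^d)$. Hence

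$$\eta(z+h)-\eta(z)=(1+O(\varepsilon))h.$$

Apply this along a grid of $[\ell,1-\ell]$ with spacing $(1+o(1))h$. Monotonicity of $\eta$ handles the points in between. ∎

Let $\mathcal Z$ be the set of multiples of $h_0=(mn)^{-7}$ in $J$. Let $T_{z,s}$ be the event that an unused action at $s$ has $c_z-\tau\le9B\ell h_0$ under the policy optimal at $z$. Put $T_z=\bigcup_sT_{z,s}$. These events belong to $\mathcal U_z$.

**Lemma 5 (Policy changes).** *Given the rewards of all other states, $T_{z,s}$ has probability $\tilde O(mh_0)$. W.h.p., for every interval $I\subseteq J$, the number of policies optimal somewhere in $I$ is at most*

$$4+3\,\#\{z\in\mathcal Z\cap I:T_z\text{ occurs}\}.$$

*Proof.* Put $\epsilon=9B\ell h_0$. Let $\tau^{(a)}$ be the optimal threshold of $(s,a)$ in the MDP with that pair deleted. It does not depend on $r(s,a)$.

Suppose that $a$ witnesses $T_{z,s}$, and let $b=d(s)$. Then $|c_z(s,a)-\tau^{(a)}|\le\epsilon$. Lowering the cost of $a$ to its threshold preserves $V$ and makes $b$ redundant. Lemma 1(b), applied with $b$ deleted, gives $|c_z(s,b)-\tau^{(b)}|\le2B\epsilon$.

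Apply (3) to whichever of the two actions has the larger cost, and integrate over the reward of the other. The resulting probability is $O(\epsilon\ln(1/\epsilon))$. Summing over pairs of actions proves the first claim.

Next, let $d'$ be optimal somewhere in $[z,z+h_0]$. By Lemma 1(b), its actions satisfy $c_z-\tau=O(h_0)$. On the event of Lemma 2, their rewards are thus within $\ell$ of $z$. A second use of Lemma 1(b), with $\Delta=3\ell h_0$, gives $c_z-\tau\le\epsilon$ for these actions. So the cell contains no policy change unless $T_z$ occurs.

By conditional independence and (3), three unused pairs satisfy $c_z-\tau\le\epsilon$ with probability $O((mn)^3h_0^{3/2})=o(h_0)$. W.h.p. this happens at no grid point. Every cell then has at most four optimal policies, one of which it shares with the preceding cell. ∎

### 3.2. Sharpe ratio policy iteration

**Theorem 1 (Cost of the final sweep).** *Under Assumptions 1 and 2:*

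*(a) The number $N_{\rm fin}$ of solves in the final sweep of SRPI or SRPI+ satisfies*

$$\frac{N_{\rm fin}}{m\sqrt{n_e}\,\log_2n}\longrightarrow\frac1{2\sqrt\pi}\quad\text{in probability.}$$

*(b) W.h.p., every set of pseudo means in $[\underline r,\overline r]$ whose dominated intervals at $\kappa=1/\theta^*$ cover this range has at least $(1-o(1))\,m\sqrt{n_e}\ln n/(2\sqrt\pi)$ elements.*

*Proof.* We work on the events of Corollary 1 and Lemmas 4 and 5. Expected counts are restricted to these events.

(a) Every solve splits a segment, so the segments form a binary tree. We first count the solves over a range of depths and then bound the rest.

*The main depths.* Put $k_0=\lceil\log_2\ln n\rceil$. All radii are $O(\ell)$, so the segments of depth $k_0$ have length $2^{-k_0}+O(\ell)$. Call a segment of depth at least $k_0$ *central* unless it lies in one of the two extreme segments of depth $k_0$.

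Let $[a,b]$ be central. By Lemma 4 and (5), intervals around centers to the left of $a$ reach at most $O(h)$ beyond $a+\rho(a)$, and similarly at $b$. Until the segment is split, its uncovered part is therefore the possibly empty interval

$$\big(a+\rho(a)+O(h),\ b-\rho(b)+O(h)\big).$$

For every $z\in[a,b]$, both radii equal $|f(z)|+O(\varepsilon(b-a)+h)$. If the segment is split, its children thus have length $(b-a)/2+O(\varepsilon(b-a)+h)$.

Put $k_1=\lfloor\log_2(mn^{1-2\gamma})\rfloor$. Up to this depth, the relative errors sum to $o(1)$. A central segment of depth $k\le k_1$ therefore has length $(1+o(1))2^{-k}$.

If one of its points satisfies $2|f(z)|\le(1-o(1))2^{-k}$, it is split. This condition also forces every earlier segment containing $z$ to be split. Conversely, a split segment satisfies $2|f(z)|\le(1+o(1))2^{-k}$ throughout.

The number $N_k$ of central solves of depth $k$ consequently lies between two quantities of the form

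$$(1+o(1))\,2^k\Lambda\big((1+o(1))2^{-k-1}\big).$$

By (6), $\mathbb E|N_k-\lambda|=o(\lambda)$, uniformly for $m\sqrt{n\ln n}\le2^k\le2^{k_1}$. These depths contribute

$$\left(\tfrac12-2\gamma+o(1)\right)\lambda\log_2n \tag{8}$$

solves, in probability. All smaller depths together contribute $O(m\sqrt{n\ln n})=o(\lambda\ln n)$.

*The remaining solves.* Suppose that a solve returns a policy already seen in the sweep. The mean of that policy has been removed, so the solve removes its entire uncovered interval and is a leaf. Hence non-leaf solves return distinct policies. Since each solve has at most two children, it suffices to count the remaining non-leaf solves.

Fix $t\ge t_0:=n^{-\gamma}/(mn)$ and an interval $I$ of inner centers. Divide $I$ into cells of length $t$, and call a cell *occupied* if it contains a solve of radius at most $2t$. We claim that the expected number of occupied cells is $O(1+\lambda|I|)$.

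Since $f(z)+z$ is nondecreasing, an occupied cell $[a,a+t]$ has $f(a)\le4t$ and $f(a+t)\ge-4t$. Either an endpoint has $|f|\le4t$, or $f$ changes from negative to positive across the cell. Between two such sign changes there is a grid point with $0\le f\le t$. Lemma 3(b) proves the claim.

Solves with radius greater than $t$ are more than $t$ apart. Each dyadic range of radii above $t_0$ therefore contributes $O(1+\lambda|I|)$ expected solves in $I$. We now cover all remaining cases.

- Central solves deeper than $k_1$ have radius $O(n^{2\gamma}/(mn))$. Those with radius above $t_0$ span $O(\gamma\ln n)$ dyadic ranges and contribute $O(\gamma\lambda\ln n)$.
- The two extreme segments have length $O(1/\ln n)$. Their inner solves with radius above $t_0$ span $O(\ln n)$ ranges and contribute $O(\lambda)$.
- Inner solves with radius at most $t_0$ occupy $O(\lambda)$ cells of length $t_0$ in expectation. Between two such solves in one cell, $|f|\le4t_0$. By Lemmas 5 and 3(b), the expected number of grid points $z\in\mathcal Z$ with $T_z$ and $|f(z)|\le4t_0$ among the inner centers is $\tilde O(mn\cdot\lambda t_0)=o(\lambda)$. These solves thus return $O(\lambda)$ distinct policies in expectation.
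- By Lemma 5, the non-inner centers have $\tilde O(\ell mn)=o(\lambda)$ optimal policies in expectation.

The remaining solves therefore have expectation $(O(\gamma)+o(1))\lambda\ln n$, with a constant independent of $\gamma$. Combine Markov's inequality with (8), and let $\gamma\downarrow0$.

(b) On $[1/\ln n,1-1/\ln n]$, consider the measure

$$1\left\{n^\gamma h\le|f(z)|\le\frac1{m\sqrt{n\ln n}}\right\}\frac{dz}{|f(z)|}.$$

Integration by parts and (6) show that its total mass is $(1-4\gamma+o(1))\lambda\ln n$ in probability.

Suppose that the interval of a center $c$ contains a point $z$ of positive density. Then $c$ is inner, and Lemma 4 gives $|f(z)|=(1+o(1))\rho(c)$. Each interval therefore carries mass at most $2+o(1)$. Divide and let $\gamma\downarrow0$. ∎

### 3.3. A lower bound for all black-box algorithms

Theorem 1(b) shows that a substantial improvement requires larger dominated intervals. The next theorem limits how large they can be.

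**Theorem 2 (Lower bound).** *Under Assumptions 1 and 2, w.h.p. every black-box algorithm makes at least $(\pi/\sqrt8-o(1))m$ solves.*

*Proof.* Work on the event of Corollary 1, and consider a completed run. Fix $\delta>0$ and $\eta_0\in[\delta,1-\delta]$. Put

$$\zeta_0=(1-1/n)(\eta_0/\psi^*)^2.$$

A policy with moments $(\eta_0,\zeta_0)$ would beat every returned policy.

Let $(\eta_i,\zeta_i)$, $i\ge1$, be the moments of the distinct returned policies. For every $i\ge0$,

$$t_i=\frac{\zeta_i}{(\eta_i-\underline r)(\overline r-\eta_i)}\in(0,1).$$

For $i\ge1$, this holds because the policy gives positive weight to at least three distinct rewards. For $i=0$, it holds because $\zeta_0\to0$.

We realize all these moments in one MDP with a hub and two outer states. The outer states pay $\underline r$ and $\overline r$. Each returns to the hub with a small probability $\epsilon$ and otherwise stays put. Action $i$ at the hub pays $\eta_i$ and leaves with probability $\epsilon t_i/(1-t_i)$, choosing its destination so that the expected reward there is $\eta_i$. This MDP is ergodic, and its $i$th policy has moments $(\eta_i,\zeta_i)$.

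If policy 0 strictly improved none of the requested objectives, the same run would be valid on this MDP and would give a wrong answer. Some request must therefore be improved by policy 0.

A request with $\lambda_2\ge0$ is not improved. The original MDP has one policy with all rewards near 0 and another with all rewards near 1. The convex combination of their moments with mean $\eta_0$ has second moment $\eta_0-o(1)>\eta_0^2+\zeta_0$.

A request with $\lambda_2<0$ is a solve at some real center $z$. If $z$ is not inner, then

$$F(z)\le(\operatorname{dist}(z,[0,1])+\ell)^2\le(\eta_0-z)^2,$$

so it is not improved either. Hence some requested inner center satisfies

$$(\eta_0-z)^2<F(z)-\zeta_0=\frac{1-\eta_0^2+o(1)}{2m^2}.$$

Give $[\delta,1-\delta]$ the measure $d\eta_0/\sqrt{1-\eta_0^2}$. Each center accounts for mass at most $(\sqrt2+o(1))/m$. The total mass tends to $\pi/2$ as $\delta\downarrow0$, which proves the bound. ∎

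The proof applies to every run, so it also covers randomized algorithms that never err.

### 3.4. An algorithm that attains the bound

> **Algorithm 1 (Covering with an incumbent).** *Input:* an integer $N\ge1$.
>
> Throughout, $\theta$ is the least value of $\theta^d$ among the returned policies. At each solved center, put $R(z)=\sqrt{(F(z)-\theta z^2)/(1-\theta)}$.
>
> 1. Solve at $\sin(j\pi/(2N))$ for $j=0,\dots,N$.
> 2. Permanently certify every segment $[a,b]$ with $R(a)+R(b)\ge b-a$. If all segments are certified, return a policy attaining $\theta$.
> 3. *Refine* a longest uncertified segment $[a,b]$ by solving at the midpoint of $[a+R(a),\,b-R(b)]$. If this returns a new policy, also solve at $(a+b)/2$. Go to step 2.

**Proposition 1 (Exactness).** *Algorithm 1 is a black-box algorithm in the sense of Definition 1. If $k$ policies are optimal somewhere in a segment, at most $3k+1$ refinements take place inside it.*

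*Proof.* The radii are real, because a returned policy satisfies $F^d(z)\ge\theta^dz^2\ge\theta z^2$.

Suppose that $F^d(z)<\theta z^2$ somewhere in a segment $[a,b]$. The right side of (2) is then $(z-w^d)^2-D^2$ for some $D>0$, and it is nonnegative at $a$ and $b$. Hence

$$a<w^d<b,\qquad D\le(b-a)/2,\qquad R(a)<w^d-a,\qquad R(b)<b-w^d.$$

Such a segment fails the test in step 2. We conclude that

$$F(z)-\theta z^2\ge\begin{cases}0&\text{on a certified segment,}\\-(b-a)^2/4&\text{on any segment }[a,b].\end{cases} \tag{9}$$

The first bound persists as $\theta$ decreases. At termination, (1) therefore gives $\theta=\theta^*$.

Suppose that a refinement at $c$ returns an old policy $d$, previously returned at a center at most $a$. The other case is symmetric. Then $\theta$ is unchanged and $d$ is also optimal at $a$. By (2),

$$w^d\le a+R(a),\qquad R(c)\ge c-w^d\ge c-a-R(a).$$

Both new segments are therefore certified. Every other refinement finds a new policy and creates at most three segments. This proves the count, and hence termination. ∎

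In particular, the algorithm never makes more than $O(N+|\mathcal D|)$ solves. Worst-case bounds of this type are familiar from parametric optimization (Eisner and Severance 1976).

**Theorem 3 (Matching upper bound).** *Under Assumptions 1 and 2, fix $\epsilon>0$ and take $N=\lceil(1+\epsilon)\pi m/\sqrt8\rceil$. Then Algorithm 1 makes $N+o(m)$ solves w.h.p. With the untuned choice $N=1$, it makes $O(m)$ solves w.h.p.*

*Proof.* We work on the events of Corollary 1 and Lemma 5.

*Step 1: refined segments have small slack.* By (5), a minimizer $z^*$ in (1) is at least $1/2$. Suppose that a segment $[a,b]$ of length at most $t$ is refined. It is a longest uncertified segment, so (9) at $z^*$ gives $\theta-\theta^*\le t^2$.

Apply (2) to the policy returned at $a$. Throughout $[a,b]$, it gives $F(z)-\theta z^2\le(R(a)+t)^2\le4t^2$. Thus

$$\Sigma\le5t^2\quad\text{on }[a,b]. \tag{10}$$

Uncertified children have at most half the length of their parent. Refined segments with lengths in $(t/2,t]$ therefore have disjoint interiors. Writing $|\cdot|$ for Lebesgue measure, their number is at most

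$$\frac2t\,\big|\{z\in[0,1]:\Sigma(z)\le5t^2\}\big|. \tag{11}$$

Equation (2) with $\theta=\theta^*$ also shows that $\sqrt\Sigma$ is 1-Lipschitz and that $|f|\le\sqrt\Sigma+\tilde O(\omega)$.

*Step 2: very small slack is rare.* Let $\Phi$ be the standard normal distribution function, and choose $x$ with $\Phi(-x)=n^{-1/3}$. Put $z_j=1-2j\ell$ for $1\le j\le n^{2/5}$. By Berry–Esseen, each event $\Gamma(z_j)\le\bar g-x\omega$ has probability at least $n^{-1/3}/2$.

We use two properties of negative association (Joag-Dev and Proschan 1983). It is preserved under independent unions. It also implies $\mathbb E\prod_j\varphi_j\le\prod_j\mathbb E\varphi_j$ for nonnegative nonincreasing functions $\varphi_j$ of disjoint sets of coordinates.

For each reward, the vector $((\ell-|r(s,a)-z_j|)_+)_j$ has at most one nonzero coordinate. It is negatively associated, because two increasing functions of disjoint coordinates, normalized to vanish at zero, are nonnegative and have product zero. Each $\Gamma(z_j)$ is a nonincreasing function of the $j$th coordinates of these vectors. Therefore

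$$\mathbb P\big(\Gamma(z_j)>\bar g-x\omega\text{ for all }j\big)\le(1-n^{-1/3}/2)^{\lfloor n^{2/5}\rfloor}\to0.$$

Since $z_j=1-\tilde O(n^{-3/5})$, Lemma 2 and (1) give $\theta^*\le\bar g-(x-1)\omega$ w.h.p.

Assume this event. If $z\le1$ satisfies Lemma 2 and $\Sigma(z)\le\omega$, then

$$L_z=\{\Gamma(z)\le\bar g-(x-3)\omega\}$$

occurs. This event belongs to $\mathcal U_z$. By Berry–Esseen and stochastic domination, it has probability at most $n^{-1/3+o(1)}$. Failures of Lemma 2 or of $\mathcal G_z$ contribute negligibly to all expectations below.

Take a grid of spacing $\sqrt\omega/2$ in $[1-2\ell,1]$. It has $\tilde O(n^{1/4})$ points, so w.h.p. $L_z$ occurs at none of them. The Lipschitz bound then gives $\Sigma>\omega/4$ on this interval.

Together with (5), this shows that w.h.p. every $z\in[0,1]$ with $\Sigma(z)\le\omega/4$ lies in a deterministic interval $I_*\subseteq[1/2,1-2\ell]$ of length $\tilde O(n^{-1/2})$. We restrict the following expectations to these events.

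*Step 3: short segments.* For $1/(mn)\le t\le\sqrt{\omega/20}$, Step 2 and Lemma 3(b) bound the expectation of (11) by

$$\frac2t\,|I_*|\,n^{-1/3+o(1)}\,O(\lambda t)\le mn^{-1/3+o(1)}.$$

There are $O(\ln n)$ dyadic lengths in this range, so their total is $o(m)$ w.h.p.

Now consider the maximal refined segments of length at most $1/(mn)$. They lie in $I_*$, where all initial segments are longer than $1/(mn)$ because $m\le n^2$. Each is therefore one of at most three children of a longer refined segment. Each also has a parent whose other refinements are counted in this step or the next.

By Proposition 1, Lemma 5 and (10), the number of refinements inside these segments is at most a constant times their number plus a constant times

$$\#\{z\in\mathcal Z\cap I_*:\ T_z,\ L_z,\ |f(z)|\le3/(mn)\}. \tag{12}$$

Deleting the term of state $s$ from $\Gamma(z)$ changes it by at most $B\ell^2/n=o(\omega)$. Thus $L_z$ is contained in an event of probability at most $n^{-1/3+o(1)}$ that depends only on the other states. Lemma 5 gives

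$$\mathbb P(T_z\cap L_z)\le mnh_0\,n^{-1/3+o(1)}.$$

By Lemma 3(b), the condition on $f$ multiplies this by $O(n^{-1/2})$. The expectation of (12) is therefore at most $mn^{-1/3+o(1)}$.

*Step 4: long segments.* Suppose that all refined segments lie in $[1-\delta,1]$. We may intersect the set in (11) with this interval. By (5), its measure is then at most

$$O(\min\{\delta,m^2t^2\})+\tilde O(n^{-1/2}).$$

Summing (11) over dyadic $t=\Omega(\sqrt\omega)$ gives $O(\sqrt\delta\,m)+\tilde O(mn^{-1/4})$. Together with Step 3, the total number of refinements is $O(\sqrt\delta\,m)+o(m)$ w.h.p. Taking $\delta=1$ proves the claim for $N=1$.

For the tuned grid, some initial center is inner and equals $1-o(1)$. Hence $\theta\le(1+o(1))\bar g$ after step 1 of the algorithm. For fixed $\delta>0$ and solved centers $z\le1-\delta/2$, Corollary 1 gives

$$R(z)\ge(1-o(1))\frac{\sqrt{1-z^2}}{\sqrt2\,m}.$$

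Adjacent initial centers $a<b$ satisfy

$$b-a=\left(\sqrt{1-a^2}+\sqrt{1-b^2}\right)\tan\frac{\pi}{4N},\qquad \tan\frac{\pi}{4N}=\frac{1+o(1)}{(1+\epsilon)\sqrt2\,m}.$$

Every initial segment not contained in $[1-\delta,1]$ is thus certified immediately. Since $\delta$ is arbitrary, there are $o(m)$ refinements w.h.p. ∎

## 4. Numerical comparison

The table compares our formulas, for $m=n_e=n$, with the mean counts for SRPI+ in Table 3 of Ma et al. We have run no new simulations.

| $n=m$ | 10 | 30 | 50 | 80 | 100 |
|---|---|---|---|---|---|
| Published count | 92.7 | 405.9 | 949.8 | 1997.6 | 3140.4 |
| Count divided by $n$ | 9.3 | 13.5 | 19.0 | 25.0 | 31.4 |
| $n^{3/2}\log_2n/(2\sqrt\pi)$ | 30 | 227 | 563 | 1276 | 1874 |
| Count divided by the previous row | 3.13 | 1.78 | 1.69 | 1.57 | 1.68 |
| $\pi n/\sqrt8$ | 11 | 33 | 56 | 89 | 111 |

Between $n=30$ and $n=100$, the count per state more than doubles, while its ratio to the term in Theorem 1 changes little.

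The comparison is only indicative. Ma et al. do not specify their generator, and their counts include the earlier outer iterations. The last row is an asymptotic leading term and is not a prediction for these small sizes.

## 5. Summary and outlook

For uniform rewards, diffuse mixing kernels and $n\le m\le n^2$, the final sweep of SRPI and SRPI+ solves $\Theta(m\sqrt n\log n)$ auxiliary MDPs. The cause is the radius of the dominated intervals, so choosing different pseudo means saves at most a constant factor. Using the best known policy reduces the total to $(\pi/\sqrt8+o(1))m$, and no black-box algorithm has a smaller leading constant.

Our results count solves and do not bound the time of algorithms that inspect the reward table directly. We have also not bounded the earlier outer iterations of SRPI from above. Sparse kernels are a natural next case, since an optimal policy can then steer toward states with convenient rewards and Lemma 2 no longer applies.
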